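# One Second Moment Suffices: A Short Proof of the Downstream MSE Bound for Inverse Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaud et al. (2026) bound the Mean Squared Error (MSE) of Inverse Probability Weighting (IPW) by a divergence between the true and estimated propensity scores, and derive a training loss from this bound. Their proof treats bias and variance separately. We show that the bias analysis can be removed: a single conditional second moment controls the whole effect of estimating the propensity score. The resulting proof consists of three displayed formulas. It needs no independence between the summands of the plug-in estimator, so it applies unchanged to cross-fitting with any number of folds. It also shows that the excess risk of their loss bounds the MSE globally.

## 1 Introduction

An IPW estimator divides each observed outcome by an estimated probability. To decide how that probability should be learned, one needs to know how its errors reach the final estimate of the Average Treatment Effect (ATE).

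The main theorem of Plaud et al. (2026, Theorem 3.5) answers this with a bound in terms of a divergence $d_{\text{task}}=d_{\text{bias}}+d_{\text{var}}$. The two terms come from the two halves of their proof. One half computes the bias in each treatment arm and bounds it by the Cauchy–Schwarz inequality. The other treats the summands as independent and bounds their variance. This raises a question:

> *Does the bound need a bias–variance decomposition at all?*

It does not. The term $d_{\text{var}}$ controls the uncentered second moment of the difference between a plug-in summand and its oracle counterpart, and an uncentered second moment already accounts for the mean. We make three contributions:

- We prove the theorem from this one estimate, with explicit constants and with $d_{\text{var}}$ in place of the larger $d_{\text{task}}$.
- The same proof covers cross-fitted propensity models as random functions, although they make the summands dependent.
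- We deduce a global guarantee for the tailored loss, as well as finite-sample bounds for the Augmented IPW (AIPW) and Hájek estimators.

The complete proof of the theorem is in Section 3.2. It uses nothing from the appendix.

**Notation.** We write $p$ for a true probability and $q$ for an estimate, both in $(0,1)$. A bar denotes an average over the $N$ units, and $\|U\|_2=\mathbb E[U^2]^{1/2}$.

## 2 Related Work and Background

### 2.1 Strictly Proper Scoring Rules

A binary loss $\ell(t,q)$ has divergence
$$d_\ell(p,q)=\mathbb E_{T\sim\mathrm{Bernoulli}(p)}[\ell(T,q)-\ell(T,p)].$$
It is strictly proper if $d_\ell(p,q)>0$ for all $q\ne p$ (Gneiting & Raftery, 2007). Plaud et al. choose $\ell$ so that $d_\ell$ and $d_{\text{task}}$ agree to second order at $q=p$.

Other losses have been designed for weighting. Tan (2017) analyzes a calibration loss that controls relative errors of the propensity score. Chernozhukov et al. (2021) learn inverse weights by least squares, a method now called Riesz regression. For the ATE, its divergence is $d_{\text{var}}$.

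### 2.2 Error Bounds for Weighting Estimators

The closest result before Plaud et al. is Proposition 3 of Tan (2017). It concerns one arm and a fixed propensity model $\hat e$. If the true propensity satisfies $e\ge\delta>0$ and the conditional second moment of the outcome is at most $c$, the MSE is at most
$$c\,r+\frac{2c(1+r)}{N\delta},\qquad r=\mathbb E\big[(e/\hat e-1)^2\big].$$
Applied to both arms, this yields a bound of the same form as the theorem under uniform overlap, with constants that depend on $\delta$. It too has a bias part, obtained by Cauchy–Schwarz, and a separate variance part.

The ingredients we use are known. Comparing plug-in IPW with its oracle version is a textbook device (Wager, 2024, Section 2.2). Bounding a weight-error term by its conditional second moment is routine in debiased machine learning (Chernozhukov et al., 2018; Singh, 2021). Both steps also occur within the variance half of the proof of Plaud et al. (Appendix E), whose letters $A$ and $B$ we keep. Our observation is that, applied to the error itself rather than to its variance, these steps prove the entire theorem.

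### 2.3 Background on Causal Inference

The units $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,N$, are i.i.d., with $T_i\in\{0,1\}$. We observe $(X_i,T_i,Y_i)$. The propensity score is $e(x)=\mathbb P(T=1\mid X=x)$, and the target is $\tau=\mathbb E[Y(1)-Y(0)]$. The identifying conditions are:

- **Consistency:** $Y=Y(T)$.
- **Unconfoundedness:** $(Y(0),Y(1))$ is independent of $T$ given $X$.
- **Positivity:** $0<e(X)<1$ almost surely.

## 3 Bounding the Downstream Error

### 3.1 The Estimator and the Divergences

Let $\hat e_i:\mathcal X\to(0,1)$ be the propensity model used for unit $i$. The IPW estimator is
$$\hat\tau=\frac1N\sum_{i=1}^N Z_i\big(\hat e_i(X_i)\big),\qquad Z_i(q)=\frac{T_iY_i}{q}-\frac{(1-T_i)Y_i}{1-q}.$$
The oracle summands $A_i=Z_i(e(X_i))$ are i.i.d. and do not involve the models. We write $V=\mathrm{Var}(A_1)$.

The task divergence is $d_{\text{task}}=d_{\text{bias}}+d_{\text{var}}$, where
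$$
\begin{aligned}
d_{\text{bias}}(p,q)&=\Big(\frac pq-1\Big)^2+\Big(\frac{1-p}{1-q}-1\Big)^2,\\
d_{\text{var}}(p,q)&=p\Big(\frac1q-\frac1p\Big)^2+(1-p)\Big(\frac1{1-q}-\frac1{1-p}\Big)^2 .
\end{aligned}
$$
For any divergence $d_\bullet$, set
$$D_\bullet=\frac1N\sum_{i=1}^N\mathbb E\big[d_\bullet\big(e(X_i),\hat e_i(X_i)\big)\big].$$
Plaud et al. treat all the $\hat e_i$ as one fixed function $\hat e$. In that case $D_\bullet=\mathbb E[d_\bullet(e(X),\hat e(X))]$, which is the quantity in their statement.

### 3.2 Deriving the Bound

**Theorem 3.1 (Downstream MSE Bound).** *Suppose that:*

- ***Identifiability:*** *the three conditions of Section 2.3 are satisfied.*
- ***Second moments:*** *for some finite $M>0$ and both $t\in\{0,1\}$, $\mathbb E[Y(t)^2\mid X]\le M^2$ almost surely.*
- ***Cross-fitting:*** *each $\hat e_i$ is fixed or, more generally, is computed from data independent of unit $i$.*

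*Then, with the constants $C_0=2V/N$ and $C_1=2M^2$, which do not depend on the models,*
$$\mathbb E\big[(\hat\tau-\tau)^2\big]\;\le\;C_0+C_1D_{\text{var}}\;\le\;C_0+C_1D_{\text{task}}.$$

**Proof.** Put $B_i=Z_i(\hat e_i(X_i))-A_i$, so that $\hat\tau-\tau=(\bar A-\tau)+\bar B$. By convexity of the square,
$$(\hat\tau-\tau)^2\le 2(\bar A-\tau)^2+\frac2N\sum_{i=1}^N B_i^2. \tag{1}$$

Let $\mathbb E_i$ denote expectation given $X_i$ and $\hat e_i$, and write $p=e(X_i)$ and $q=\hat e_i(X_i)$. By cross-fitting, unit $i$ has the same conditional law as it has given $X_i$ alone. It is therefore treated with probability $p$, independently of its potential outcomes. Summing over the two values of $T_i$ gives
$$\mathbb E_i[A_i]=p\,\frac{\mathbb E_i[Y_i(1)]}{p}-(1-p)\,\frac{\mathbb E_i[Y_i(0)]}{1-p}=\mathbb E_i[Y_i(1)-Y_i(0)], \tag{2}$$
$$\mathbb E_i[B_i^2]=p\Big(\frac1q-\frac1p\Big)^2\mathbb E_i[Y_i(1)^2]+(1-p)\Big(\frac1{1-q}-\frac1{1-p}\Big)^2\mathbb E_i[Y_i(0)^2]\le M^2d_{\text{var}}(p,q). \tag{3}$$

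Now take expectations in (1). By (2), the i.i.d. variables $A_i$ have mean $\tau$, so the first term contributes $2V/N$. By (3), the second contributes at most $2M^2D_{\text{var}}$. Finally, $D_{\text{var}}\le D_{\text{task}}$ because $d_{\text{bias}}\ge0$. ∎

Neither the bias nor the variance of $\hat\tau$ is computed. Inequality (1) holds for every realization of the data, so the $B_i$ may be arbitrarily dependent. This is why the proof covers cross-fitting, including leave-one-out, for folds chosen independently of the data.

**Remark 3.2 (Positivity).** Conditioning as above gives $\mathbb E|A_1|\le2M$ and
$$V\le M^2\kappa,\qquad \kappa=\mathbb E\Big[\frac1{e(X)(1-e(X))}\Big].$$
In particular, $C_0$ is finite when $e$ is bounded away from $0$ and $1$. Under $0<e<1$ alone, $V$ can be infinite, both here and in the original proof. No finite $C_0$ is then possible, since $\hat e=e$ has zero divergence and MSE equal to $V/N$.

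**Remark 3.3 (Constants).** The original theorem leaves its constants unspecified. Its proof produces the same $C_0$ as ours, and
$$C_1=\max(2\Lambda,\,2M^2/N),\qquad \Lambda=\max_t\mathbb E\big[\mathbb E[Y(t)\mid X]^2\big].$$
Our $C_1=2M^2$ is the worst case of this value under the hypotheses. Appendix A.4 recovers the distribution-dependent value for fixed $\hat e$.

Our bound is tight up to a factor of two. Take $Y(0)=Y(1)=M$, $e\equiv p\neq\frac12$ and $\hat e\equiv1-p$. Then $B_i=M\big(\frac1{1-p}-\frac1p\big)$ in both arms, and the MSE is exactly $V/N+M^2D_{\text{var}}$.

**Remark 3.4 (Robust Estimators).** Plaud et al. extend their bound to AIPW and, by an asymptotic linearization, to the Hájek estimator. Our proof applies to AIPW once outcomes are replaced by residuals (Appendix A.2). For the Hájek estimator, Theorem 3.1 implies a bound at every sample size (Appendix A.3).

### 3.3 Theoretical Guarantee: A Global Bound from the Tailored Loss

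The loss of Plaud et al. (Definition 3.7) is
$$\ell(t,q)=t\Big[\frac1{q^2}-\frac2{1-q}\Big]+(1-t)\Big[\frac1{(1-q)^2}-\frac2q\Big]+2\log\big(q(1-q)\big).$$
They relate it to the MSE through a Taylor expansion at $q=p$, and list the absence of a global guarantee as a limitation. With Theorem 3.1, such a guarantee only requires $d_\ell\ge d_{\text{var}}$.

**Proposition 3.5 (Global Guarantee).** *Let $\phi(r)=r-1-\log r\ge0$. For all $p,q\in(0,1)$,*
$$d_\ell(p,q)=d_{\text{var}}(p,q)+2\phi\Big(\frac pq\Big)+2\phi\Big(\frac{1-p}{1-q}\Big).$$
*Hence, under the assumptions of Theorem 3.1,*
$$\mathbb E\big[(\hat\tau-\tau)^2\big]\le \frac{2V}{N}+2M^2D_\ell .$$

The identity is checked in Appendix A.1. Its first term is the Riesz regression divergence (compare Chernozhukov et al., 2021, Example 3), and $\phi$ appears in the calibration divergence of Tan (2017, Proposition 2).

## 4 Conclusion

The downstream MSE bound follows from convexity of the square, unbiasedness of the oracle, and one conditional second moment. The bias divergence is not needed, and neither is independence of the plug-in summands. Since the divergence of the tailored loss dominates $d_{\text{var}}$, its excess risk controls the IPW error however far the model is from the true propensity score.

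## Limitations

**Worst-case nature.** Inequality (1) ignores cancellation among the $B_i$. For a fixed model and large $N$, the two-term bound of Appendix A.4 can be much smaller than that of Theorem 3.1.

**Choice of loss.** Proposition 3.5 is an upper bound and does not show that $\ell$ is optimal. We ran no experiments, and we make no claim about the practical value of the bias term during training.

## Impact Statement

This note simplifies the analysis of an existing estimator. Its guarantees depend on unconfoundedness, which must be justified in each application.

## Appendix A: Proofs of the Additional Results

### A.1 Proof of Proposition 3.5

Group the terms in $q$ and those in $1-q$:
$$p\,\ell(1,q)+(1-p)\,\ell(0,q)=h(p,q)+h(1-p,1-q),\qquad h(p,q)=\frac p{q^2}-\frac{2(1-p)}q+2\log q.$$
Since $h(p,p)=-1/p+2+2\log p$,
$$h(p,q)-h(p,p)=\Big(\frac p{q^2}-\frac2q+\frac1p\Big)+2\Big(\frac pq-1-\log\frac pq\Big)=p\Big(\frac1q-\frac1p\Big)^2+2\phi\Big(\frac pq\Big).$$
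Adding the same formula at $(1-p,1-q)$ gives the identity. Thus $D_{\text{var}}\le D_\ell$, and Theorem 3.1 gives the bound. ∎

### A.2 MSE Bound for AIPW

Keep the assumptions of Theorem 3.1. As in Plaud et al., let $\hat\mu_0,\hat\mu_1$ be fixed outcome models with $\mathbb E[(Y(t)-\hat\mu_t(X))^2\mid X]\le M_{\text{res}}^2$. The AIPW estimator replaces $Z_i(q)$ by
$$Z_i'(q)=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{T_i\,(Y_i-\hat\mu_1(X_i))}{q}-\frac{(1-T_i)(Y_i-\hat\mu_0(X_i))}{1-q}.$$
Define $A_i$ and $B_i$ from $Z_i'$ as before. Inequality (1) is unchanged. In (2) the outcome models cancel, so $A_i$ still has mean $\tau$. In (3), each $Y_i(t)$ becomes $Y_i(t)-\hat\mu_t(X_i)$. Therefore
$$\mathbb E\big[(\hat\tau^{\text{AIPW}}-\tau)^2\big]\le\frac2N\mathrm{Var}\big(Z_1'(e(X_1))\big)+2M_{\text{res}}^2D_{\text{var}}.\qquad∎$$

### A.3 Finite-Sample MSE Bound for the Hájek Estimator

Keep the assumptions of Theorem 3.1. Suppose also that the propensity models are fixed, or are trained only on covariates, treatments and an independent random seed. Define
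$$w_{i,1}=\frac{T_i}{\hat e_i(X_i)},\qquad w_{i,0}=\frac{1-T_i}{1-\hat e_i(X_i)},\qquad W_t=\frac1N\sum_i w_{i,t},\qquad H_t=\frac{\sum_i w_{i,t}Y_i}{\sum_i w_{i,t}},$$
with $H_t=0$ if arm $t$ is empty. The Hájek estimator is $\hat\tau^{\mathrm H}=H_1-H_0$. We show that
$$\mathbb E\big[(\hat\tau^{\mathrm H}-\tau)^2\big]\le18M^2\Big(\frac\kappa N+D_{\text{var}}\Big).$$

Since $\hat\tau=W_1H_1-W_0H_0$,
$$\hat\tau^{\mathrm H}-\tau=(\hat\tau-\tau)+(1-W_1)H_1-(1-W_0)H_0 .$$
Condition on all covariates, all treatments and the seed. The weights are then fixed, and each $Y_i$ has conditional second moment at most $M^2$. So does $H_t$, which is either zero or a convex combination of the $Y_i$. Hence
$$\|\hat\tau^{\mathrm H}-\tau\|_2\le\|\hat\tau-\tau\|_2+M\|W_1-1\|_2+M\|W_0-1\|_2 .$$

Put $R^2=2\kappa/N+2D_{\text{var}}$. Theorem 3.1 and Remark 3.2 give $\|\hat\tau-\tau\|_2\le MR$. Moreover, $W_1$ and $W_0$ are the IPW estimators for the constant potential outcomes $(Y(1),Y(0))=(1,0)$ and $(0,-1)$ respectively. Both have ATE $1$ and moment bound $1$, so $\|W_t-1\|_2\le R$. The right-hand side is thus at most $3MR$, and squaring proves the claim. ∎

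### A.4 Separate Constants for a Fixed Model

This refinement is the argument of Plaud et al. in condensed form, and is included only for comparison. Let $\hat e$ be fixed and write $\mu_t=\mathbb E[Y(t)\mid X]$. We may assume that $V$ and $D_{\text{var}}$ are finite. The pairs $(A_i,B_i)$ are now i.i.d., so (2) and (3) give
$$\mathbb E\big[(\hat\tau-\tau)^2\big]=(\mathbb EB_1)^2+\frac{\mathrm{Var}(A_1+B_1)}N\le(\mathbb EB_1)^2+\frac{2V}N+\frac{2M^2}ND_{\text{var}}.$$
By the Cauchy–Schwarz inequality for random vectors in $\mathbb R^2$,
$$(\mathbb EB_1)^2=\Big(\mathbb E\Big[\mu_1\Big(\frac e{\hat e}-1\Big)-\mu_0\Big(\frac{1-e}{1-\hat e}-1\Big)\Big]\Big)^2\le\mathbb E[\mu_1^2+\mu_0^2]\,D_{\text{bias}}\le2\Lambda D_{\text{bias}}.$$
The MSE is therefore at most $2V/N+2\Lambda D_{\text{bias}}+(2M^2/N)D_{\text{var}}$, which yields the constants quoted in Remark 3.3. ∎
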